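# ProxQuant Changes the Fewest Signs: A Sharp Separation from Lazy Quantization on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Wang and Liberty observed that their ProxQuant method changes fewer signs of a pre-trained network than BinaryConnect does, while reaching a better binary model. We ask how many sign changes are necessary, and how close each method comes to that number.

We answer both questions, with sharp constants, for a neuron with $d$ weights and $n\le d^{1-\alpha}$ Gaussian samples. ProxQuant with the W-shaped regularizer, the linear homotopy and weight clipping removes all but a vanishing fraction of the rounding loss. It changes $1+o(1)$ times the minimum number of signs needed to do so. Every lazy method, including BinaryConnect and BinaryRelax, needs $(1+o(1))\sqrt{(2/\pi)\log(d/n)}$ times as many, whatever its step sizes. The two kinds of method change almost disjoint sets of weights. The proof follows the nonconvex, nonsmooth trajectory and shows that almost every sign change spends two units of a fixed energy budget.

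## 1 Introduction

Binary networks are often trained from a full-precision warm start $w$. The vector $\operatorname{sign}(w)$ usually has a high loss, and training repairs it by changing some of its signs. Bai, Wang and Liberty [1, Appendix C] measured the fraction changed on ResNet-20. It was about 28% for ProxQuant and 36–38% for BinaryConnect, although ProxQuant had the lower error. They concluded that ProxQuant finds a good binary network near the warm start which BinaryConnect misses.

This raises a question: **does ProxQuant find the nearest good binary network?** Its objective gives no evident reason to think so. The regularizer vanishes at every binary vector, and once a weight changes sign, nothing in the objective remembers where it started.

We show that the answer is asymptotically yes in the Gaussian model of layer-wise quantization. Let $b$ be the residual of $\operatorname{sign}(w)$, and put
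$$z=\sqrt{\log(d/n)},\qquad K=\frac{\|b\|}{2z}.$$
Our contributions are the following.

- We show that any binary vector removing almost all of the rounding loss differs from $\operatorname{sign}(w)$ in at least $(1-o(1))K$ places (Section 4.1).
- We prove that ProxQuant removes almost all of this loss, and that only $(1+o(1))K$ weights change sign at any time during its run (Section 4.2).
- We prove that every lazy method needs $(1+o(1))\|b\|/\sqrt{2\pi}$ changes for the same task, and makes them at different weights (Section 4.3).
- We give data on which ProxQuant never changes a sign, so some assumption on the data is necessary (Section 4.4).

### 1.1 Prior work

**Methodologies.** BinaryConnect [2] and BinaryRelax [3] accumulate gradients taken at quantized or partly quantized points. Helwegen et al. [4] interpret the magnitude of an accumulated weight as inertia against a sign change. Theorem 3 quantifies the cost of this inertia at a warm start. For Gaussian data, greedy rounding attains relative squared error $n/d$ up to logarithms [5]. That loss bound is smaller than ours, but it does not control sign changes.

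**Theories.** The analysis in [1] gives stationarity of ProxQuant for a fixed, differentiable regularizer, and characterizes the fixed points of BinaryConnect. Convergence bounds for lazy methods appear in [6, 7, 8]. Ma and Xiao [9] prove that, for generalized linear models with continuously distributed data and piecewise-affine regularizers with nonzero slopes, every critical point has at most $n$ unquantized weights. These results do not say how far the selected binary vector is from the warm start. We know of no earlier bound on this distance for ProxQuant, and no earlier separation from lazy methods in this metric.

**Principled methods.** The closest idea is in DiscQuant [10]. It adds an explicit linear term to favor roundings near the original weights in Euclidean distance. Its theorem concerns approximation error. We study a preference for small Hamming distance that is implicit in the dynamics of ProxQuant.

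## 2 Preliminaries

### 2.1 The model

Let $A\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. Independently, let the entries of $w$ be i.i.d. from a fixed symmetric log-concave density on $[-1,1]$, such as a uniform or truncated Gaussian density. The loss is the reconstruction error of one neuron:
$$L(\theta)=\tfrac12\|A(\theta-w)\|^2.$$
Put $s_0=\operatorname{sign}(w)$ and $b=A(s_0-w)$, so that $L(s_0)=\|b\|^2/2$. The metric $\mathsf{SignChange}(w,s)$ of [1] is the fraction of coordinates in which $s$ differs from $s_0$.

Throughout, $d\to\infty$ and $1\le n\le d^{1-\alpha}$ for a fixed $\alpha>0$. "With high probability" means with probability tending to one. Constants $C$ may depend on $\alpha$ and on the density. We write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail.

### 2.2 Lazy methods

A lazy method starts at $\theta_0=w$, iterates $\theta_t=\theta_{t-1}-\eta_t\nabla L(\xi_t)$ for some points $\xi_t$, and outputs $\operatorname{sign}(\theta_t)$. BinaryConnect takes $\xi_t=\operatorname{sign}(\theta_{t-1})$, and BinaryRelax takes a proximal point. Every such output has the form
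$$\operatorname{sign}(w-A^\top u),\qquad u\in\mathbb R^n. \tag{1}$$
This remains true with minibatches or momentum. By convention, a zero coordinate keeps the sign of $w$.

### 2.3 ProxQuant with clipping

We use the W-shaped regularizer $R(\theta)=\sum_i(1-|\theta_i|)$ on $[-1,1]^d$, with $R=+\infty$ outside. Its proximal map is the soft-thresholding of [1] followed by the weight clipping of [2]:
$$\operatorname{prox}_{hR}(p)=\operatorname{clip}_{[-1,1]}\big(p+h\operatorname{sign}(p)\big).$$
Starting at $\theta_0=w$, ProxQuant runs
$$\theta_t=\operatorname{prox}_{\eta\lambda_tR}\big(\theta_{t-1}-\eta\nabla L(\theta_{t-1})\big),\qquad \lambda_t=\Lambda t/N,\qquad t=1,\dots,N, \tag{2}$$
and outputs $\hat s=\operatorname{sign}(\theta_N)$. We call $T=\sum_t\eta\lambda_t$ the *duration* of the run.

## 3 Counting sign changes via energy dissipation

### 3.1 The dynamics of a single weight

Negating $w_i$ together with column $i$ of $A$ changes nothing, so assume $w>0$. Let $a_i$ be the columns of $A$. Put
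$$v_t=\mathbf 1-\theta_t\in[0,2]^d,\qquad x=v_0,\qquad r_t=b-Av_t,$$
so that $b=Ax$ and $L(\theta_t)=\|r_t\|^2/2$. We measure time by $\tau_t=\sum_{j\le t}h_j$, where $h_t=\eta\lambda_t$. With $g_t=r_{t-1}/\lambda_t$ and $c_{t,i}=\langle a_i,g_t\rangle$, iteration (2) becomes
$$v_{t,i}=\operatorname{clip}_{[0,2]}\big(v_{t-1,i}+h_t(c_{t,i}-\sigma_{t,i})\big). \tag{3}$$
Here $\sigma_{t,i}=-1$ if $v_{t-1,i}+h_tc_{t,i}>1$, and $\sigma_{t,i}=1$ otherwise. Thus $\sigma_t=\operatorname{sign}(\theta_t)$. A coordinate *crosses* when it first exceeds $1$, and $\Gamma_t$ denotes the set that has crossed by step $t$.

### 3.2 The energy budget

Define the energy $e_t=L(\theta_t)/\lambda_t+R(\theta_t)$. Define the *dissipation* of coordinate $i$ at step $t$ by
$$q_{t,i}=c_{t,i}(v_{t,i}-v_{t-1,i})+|\theta_{t,i}|-|\theta_{t-1,i}|,$$
and put $Q_t=\sum_iq_{t,i}$. Optimality of the proximal step gives the first inequality below, and (3) gives the second:
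$$q_{t,i}\ge\frac{(v_{t,i}-v_{t-1,i})^2}{2h_t}\ \text{ always},\qquad q_{t,i}\ge\frac{(v_{t,i}-v_{t-1,i})^2}{h_t}\ \text{ if the sign is unchanged}. \tag{4}$$
By Cauchy–Schwarz, moving a distance $y$ in time $u$ without changing sign dissipates at least $y^2/u$. Expanding the quadratic loss and using (4),
$$e_t+(1-\eta\|A\|^2)Q_t\le \frac{L(\theta_{t-1})}{\lambda_t}+R(\theta_{t-1})\le e_{t-1}\qquad(t\ge2). \tag{5}$$

Our proof has two parts. First, the energy falls to $(2+o(1))K$ while almost no weight has crossed. Second, almost every weight that crosses travels from $1$ to $2$ at speed about $2$, and so dissipates about $2$. Together these allow about $K$ crossings.

The second part is the difficult one. The gradient could reverse just as a weight crosses, letting it finish slowly and almost for free. We rule this out using convexity. Before crossing, the position of a weight is a convex function of $(a_i,x_i)$. Log-concavity then forces any group of weights about to cross to be followed by a much larger group still on its way. A reversal that slows the first group also moves the second, and the energy budget cannot pay for that.

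## 4 Theoretical analysis

This section states the results. Their proofs are in Appendix B.

### 4.1 A lower bound for every binary vector

**Theorem 1 (Necessary sign changes).** *With high probability, for all $\varepsilon\in[0,1]$, every $s\in\{\pm1\}^d$ with $L(s)\le\varepsilon^2L(s_0)$ differs from $s_0$ in at least $(1-\varepsilon-o(1))K$ coordinates.*

### 4.2 An optimality theorem for ProxQuant

**Theorem 2 (Optimality of ProxQuant).** *Suppose that*
$$\eta d\to0,\qquad (\log d)^{30}\le T\le e^{(\log d)^{1/3}},\qquad \sqrt{nd}/T\le\Lambda\le\sqrt{nd}.$$
*Then, with high probability,*
$$L(\hat s)\le T^{-1/12}L(s_0)\qquad\text{and}\qquad|\Gamma_N|\le(1+o(1))K.$$
*By Theorem 1, $\hat s$ therefore differs from $s_0$ in $(1+o(1))K$ coordinates. This is asymptotically the minimum among all binary vectors whose loss is at most $L(\hat s)$.*

**Remark.** The choice $\eta=1/(d\log d)$ uses $\sqrt{d/n}\,d^{o(1)}$ iterations. The theorem needs no smoothing of $R$ and no injected noise, but its proof does use the clipping. One can also attain $K$ by thresholding $\nabla L(s_0)$ at a carefully chosen level, as in Step 3 of the proof. ProxQuant attains it throughout the stated range of parameters.

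### 4.3 Sign change characterization for lazy methods

**Theorem 3 (Lazy methods).** *With high probability, for all $\varepsilon\in[0,1/2]$, every $s$ of the form (1) with $L(s)\le\varepsilon^2L(s_0)$ satisfies*
$$\left|\frac{\#\{i:s_i\ne s_{0,i}\}}{\|b\|/\sqrt{2\pi}}-1\right|\le\varepsilon+o(1).$$
*With a suitable step size, BinaryConnect reaches loss $o(L(s_0))$ in one step.*

**Remark.** For uniform $w$ and $n\to\infty$ we have $\|b\|^2\sim nd/3$. At loss $o(L(s_0))$, the three theorems then give:

| Output | $\mathsf{SignChange}$, up to a factor $1+o(1)$ |
|---|---|
| Nearest binary vector | $\sqrt{n/(12\,d\log(d/n))}$ |
| ProxQuant | $\sqrt{n/(12\,d\log(d/n))}$ |
| Any lazy method | $\sqrt{n/(6\pi d)}$ |

Clipping a lazy method does not affect the sign of a weight whose accumulated update stays below $1/2$ in absolute value. Coordinate-wise optimizers such as Adam are not of the form (1).

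**Corollary 4 (Different weights).** *Under the assumptions of Theorems 2 and 3, with high probability only $o(K)$ coordinates are changed by both $\hat s$ and $s$.*

The reason is that a lazy method changes weights of small magnitude, whereas ProxQuant changes weights with large gradient.

### 4.4 Failure on degenerate data

**Proposition 5.** *Let $A$ be a single row of ones, and let $w\in[-1,1]^d$ have no zero entry. If $\eta<\min_i|w_i|/d$, then ProxQuant never changes a sign, for any positive nondecreasing schedule $\lambda_t$.*

**Remark.** For $w=\frac12\mathbf 1$ the output has loss $d^2/8$, although some binary vector has loss at most $1/2$.

## 5 Conclusion

In the Gaussian model, ProxQuant makes asymptotically the fewest possible sign changes, and lazy methods miss this optimum by an unbounded factor. The result is asymptotic and concerns a linear layer, so it does not predict the percentages measured on ResNets. It remains open whether optimality persists for arbitrarily slow homotopies, and when several layers are trained together.

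## Appendix A. Additional results on Gaussian data

The points $(a_i,x_i)$ are i.i.d. from a log-concave product measure $\mu$ on $\mathbb R^n\times[0,1]$. Since $|w_i|$ has a nonincreasing density, $\mu(x\ge3/4)\ge1/4$.

Write $\#E$ for the number of these points in $E$. A *$J$-set* is a set $P\setminus P'$, where $P$ and $P'$ are intersections of at most $J$ half-spaces and $P'$ may be empty. Put $V_J=Jn\log d$. The estimates below are uniform, so they apply to sets and vectors that depend on the trajectory.

**Lemma 6.** *With high probability, all of the following hold.*

*(a) $\|A\|^2\le2d$ and $\|b\|\ge\sqrt{nd}/\log d$. Also $\|A\min(x,\tau)\|\le\tau\sqrt{nd}\log d$ for all $\tau\ge0$, so $\|b\|\le\sqrt{nd}\log d$.*

*(b) $\|A_S\|^2\le C|S|\log d$ for every set $S$ of at least $n$ columns. Hence, for any vectors $y_j$, all but $n$ indices $i$ satisfy $\sum_j\langle a_i,y_j\rangle^2\le C\log d\sum_j\|y_j\|^2$.*

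*(c) For every $J$ and every $J$-set $E$,*
$$|\#E-d\mu(E)|\le C\big(\sqrt{d\mu(E)V_J}+V_J\big).$$
*In particular, each of $\#E$ and $d\mu(E)$ is at most twice the other plus $CV_J$.*

*(d) For every half-space $E$,*
$$\Big\|\sum_{(a_i,x_i)\in E}a_i-d\int_Ea\,d\mu\Big\|\le C\log^2d\,\big(\sqrt{nd\mu(E)}+n\big).$$

*Proof.* An $n\times k$ Gaussian matrix has norm above $\sqrt n+\sqrt k+y$ with probability at most $e^{-y^2/2}$ [11]. This gives the bound on $\|A\|$ and, by a union bound, the first claim of (b). The second claim follows by summing over any $n$ violating indices.

Given $x$, the vector $b$ is $N(0,\|x\|^2I)$, and $\|x\|^2\ge d/10$ with high probability. This bounds $\|b\|$ from below. Next, $\min(x,\tau)=\int_0^\tau\mathbf 1_{x>y}\,dy$, and the integrand takes at most $d+1$ values, all independent of $A$. A union bound finishes (a).

For (c), we use the relative Vapnik–Chervonenkis inequalities [12, Theorem 5.1]. For a class with shatter coefficient $\mathcal S$, with probability at least $1-2p$, every member satisfies
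$$|\#E-d\mu(E)|\le2\sqrt{\max\{\#E,d\mu(E)\}\log(4\mathcal S(2d)/p)}.$$
For $J$-sets, $\log\mathcal S(2d)\le CV_J$. Take $p=d^{-J}$ and sum over $J$.

For (d), fix a unit vector $u$ and truncate $\langle a,u\rangle$ at $\pm C\sqrt{\log d}$. Integrating (c) over the level sets of the truncated function gives the stated error. By (b), truncation affects at most $n$ sample points, which contribute at most $Cn\sqrt{\log d}$. It changes the population term by at most $1$. ∎

From now on we work on the event of Lemma 6.

**Lemma 7.** *Let $P$ be an intersection of at most $J$ half-spaces, and let $f$ be a maximum of at most $J$ affine functions. Suppose $\mu(P\cap\{f\le\frac14\})\ge\frac14$. Then, for $\frac12\le y<y'\le y+1$,*
$$\#\big(P\cap\{y<f\le y'\}\big)\le64(y'-y)\,\#\big(P\cap\{\tfrac14<f\le\tfrac12\}\big)+CV_J.$$

*Proof.* Marginals of log-concave functions are log-concave [13], so $F(y)=\mu(P\cap\{f\le y\})$ is log-concave. Since $\frac14\le F\le1$ on $[\frac14,\infty)$,
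$$F(y')-F(y)\le\log\frac{F(y')}{F(y)}\le4(y'-y)\log\frac{F(1/2)}{F(1/4)}\le16(y'-y)\big(F(\tfrac12)-F(\tfrac14)\big).$$
Apply Lemma 6(c) to both sides. ∎

## Appendix B. Proofs of theoretical results

Put $\gamma=(\log d)^{-1/2}$ and $\hat b=b/\|b\|$. We often use $de^{-z^2/2}=\sqrt{nd}$ and $\gamma z^2\ge\alpha\sqrt{\log d}$.

### B.1 Proof of Theorem 1

Let $S$ be the set of changed coordinates. The residual of $s$ is $b-2\sum_{i\in S}a_i$, so $\sum_{i\in S}\langle a_i,\hat b\rangle\ge(1-\varepsilon)zK$. By Lemma 6(d), the values $\langle a_i,\hat b\rangle$ exceeding $(1+\gamma)z$ have sum $d\varphi((1+\gamma)z)+o(K)=o(K)$. Hence
$$\sum_{i\in S}\min\{\langle a_i,\hat b\rangle,(1+\gamma)z\}\ge(1-\varepsilon-o(1))zK. \tag{6}$$
The left side is at most $(1+\gamma)z|S|$. ∎

### B.2 Proof of Theorem 2

Fix $\delta\in(0,1/100)$. The symbol $\lesssim$ hides a fixed power of $T$. Up to such powers, $K$, $\Lambda$ and $\sqrt{nd}$ agree.

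Call a quantity *negligible* if it is $O(KT^{-p})$ for every fixed $p$. Both $n$ and $Ke^{-\gamma z^2/3}$ are negligible. Also $\gamma\log T\to0$, $h_t\le d^{-\alpha/2}$, and
$$\sqrt{\tau_t/(2T)}\le t/N\le\sqrt{\tau_t/T}. \tag{7}$$

Let $t^*$ be the last step with $|\Gamma_t|\le2K$, and put $N'=\min(t^*+1,N)$. Steps 1–5 show that $|\Gamma_{N'}|\le(1+10\delta)K$, which forces $t^*=N$. Step 6 bounds the loss.

**Step 1: an a priori bound.** We compare $v_t$ with $v_t^\circ=(x-\tau_t)_+$, the trajectory in the absence of a loss. Its residual is $r_t^\circ=A\min(x,\tau_t)$. Put $D_t=v_t-v_t^\circ$. Since clipping is nonexpansive,
$$\|D_{t+1}\|\le\|D_t+\eta A^\top r_t\|+2h_{t+1}\sqrt{|\Gamma_{t+1}|}.$$
Since $AD_t=r_t^\circ-r_t$ and $\eta\|A\|^2\le\frac12$,
$$\|D_t+\eta A^\top r_t\|^2+\tfrac\eta2\|r_t\|^2\le\|D_t\|^2+\eta\|r_t^\circ\|^2.$$
Induction gives
$$\Big(\|D_t\|^2+\tfrac\eta2\sum_{j<t}\|r_j\|^2\Big)^{1/2}\le\Big(\eta\sum_{j<t}\|r_j^\circ\|^2\Big)^{1/2}+2\tau_t\sqrt{|\Gamma_t|}.$$
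The preceding inequality also bounds the term $\eta\|r_t\|^2$. Using Lemma 6(a) and $\eta N\le2T/\Lambda$, we obtain
$$\|D_t\|^2+\eta\sum_{j\le t}\|r_j\|^2\lesssim K\tau_t^2\qquad(t\le t^*). \tag{8}$$

**Step 2: regular coordinates.** By (7) and (8), the steps $t\le N'$ with $\tau/2<\tau_t\le\tau$ satisfy $\sum h_t\|g_t\|^2\lesssim\tau^{3/2}$. Sum over dyadic $\tau$ and apply Lemma 6(b). There is a fixed power $B\ge T$ of $T$ such that all but $n$ coordinates satisfy
$$\sum_{t\le N'}h_t\,c_{t,i}^2\,\tau_t^{-5/4}\le B. \tag{9}$$

Put $\omega=B^{-8}$, and let $\Delta$ be the largest power of two below $B^{-20}$. Let $t_k$ be the first step with $\tau_t\ge k\Delta$, and let $m$ be the last index with $t_m\le t^*$. Consecutive grid times are $(1+o(1))\Delta$ apart, and $\tau_{N'}-\tau_{t_m}\le2\Delta$.

Define $U_t=\sum_{j\le t}h_jg_j$ and $S_t(a)=\langle a,U_t\rangle-\tau_t$. We drop the index $i$ when discussing one coordinate. We claim that, outside a negligible set $X$, every coordinate has the following properties up to step $N'$.

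- **(R1)** Over any time span of at most $2\Delta$, both $\langle a,U_t\rangle$ and $S_t$ vary by at most $\omega$.
- **(R2)** $S_{t_k}-S_{t_{k-1}}\le\gamma(\tau_{t_k}-\tau_{t_{k-1}})$ for $1\le k\le m$.
- **(R3)** $\langle a,U_t\rangle\le\tau_t/3$ whenever $\tau_t\le\frac12$.

Property (R1) follows from (9) and Cauchy–Schwarz.

For (R2), let $\bar g$ be the time average of $g_t$ over a grid interval. Suppose $\|\bar g\|>(1+\gamma/2)/z$. By Lemma 6(c), the number of coordinates with $\langle a,\bar g\rangle\ge1+\gamma/4$ is then $\gtrsim Ke^{\gamma z^2/6}$. Each of them outside $\Gamma_{t^*}$ rises by at least $\gamma\Delta/5$ during the interval, while $v^\circ$ does not rise. This contradicts (8).

Thus $\|\bar g\|\le(1+\gamma/2)/z$. The number of coordinates with $\langle a,\bar g\rangle>1+\gamma$ is therefore $\lesssim Ke^{-\gamma z^2/3}+n$. The sum of this bound over all grid intervals is negligible.

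For (R3), inequality (9) gives $|\langle a,U_t\rangle|\le\sqrt B\,\tau_t^{9/8}$, which suffices when $\tau_t\le(9B)^{-4}$. Now take a grid step $t$ with $\tau_t\le\frac12$. By Lemma 6(c), at least $d/100$ coordinates outside $\Gamma_{t^*}$ have $x\ge\frac34$ and $\langle a,U_t\rangle\ge\|U_t\|$. Each has $D_{t,i}\ge\|U_t\|$, so (8) gives $\|U_t\|^2\lesssim K/d$. By Lemma 6(b), all but $n$ coordinates have $|\langle a,U_t\rangle|\le\omega$ at all these grid steps. Since $6\omega\le(9B)^{-4}$, property (R1) completes the proof of (R3).

Call the coordinates outside $X$ *regular*. By (R1) and (R2), they satisfy
$$S_{t'}-S_t\le\gamma(\tau_{t'}-\tau_t)+2\omega\qquad(t\le t'\le N'). \tag{10}$$

The solution of (3) with $\sigma\equiv1$ and no upper clipping is given by Lindley's formula,
$$\tilde v_t=\max\Big\{x+S_t,\ \max_{j\le t}(S_t-S_j)\Big\}.$$
We have $v_t=\tilde v_t$ before the coordinate crosses, and $v_t\ge\tilde v_t$ until it reaches $2$. Crossing at step $t$ requires $\tilde v_t>1-h_t$.

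No regular coordinate crosses while $\tau_t\le1/(8\gamma)$. Indeed, nothing crosses at $t=1$, because $r_0=0$. For $t\ge2$ we have $h_t\le2\tau_t/3$, so (R3) gives $x+S_t\le1-h_t$ up to time $\frac12$. After that, (10) gives $x+S_t\le\frac23+\frac18+o(1)$. It also gives $S_t-S_j\le\frac18+o(1)$ throughout.

Thus $\Gamma_t\subseteq X$ during this period. In particular, $\tau_{N'}>1/(8\gamma)$.

**Step 3: the budget.** Choose $y>0$ with $2d\varphi(y)=\|b\|$, so $y=(1+o(1))z$. Put $v_i^*=2$ if $\langle a_i,\hat b\rangle>y$, and $v_i^*=0$ otherwise. Lemma 6(c) and (d) give
$$\|v^*\|_1=(2+o(1))K,\qquad\|b-Av^*\|^2\lesssim nK.$$

Iteration (3) is a projected gradient step of size $h_t$ on the convex function
$$\psi_t(v)=\frac{\|b-Av\|^2}{2\lambda_t}+\langle\sigma_t,v\rangle+2\,|\{i:\sigma_{t,i}=-1\}|.$$
Its gradient is $(1/h_t)$-Lipschitz, and $\psi_t(v_t)=e_t$. The standard projected gradient inequality gives
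$$e_t\le\psi_t(v^*)+\frac{\|v_{t-1}-v^*\|^2-\|v_t-v^*\|^2}{2h_t}.$$

For $1\le\tau_t\le1/(8\gamma)$, both $\psi_t(v^*)$ and $\|v^*\|_1+2|X|$ are at most a common value $e^*=(2+o(1))K$. Sum over the steps in $(t,t']$ within this range. Using (5) and $\|v_t\|_1\le e_t+2|X|$, we get
$$e_{t'}\le e^*+\frac{\|v_t-v^*\|^2}{2(\tau_{t'}-\tau_t)}\le e^*+\frac{e_t+e^*}{\tau_{t'}-\tau_t}.$$

From time $1$ on, $v_t=D_t$. So (8) and the first bound give energy $\lesssim K$ at time $2$. By the second bound, $O(\log T)$ blocks of length about $3$ reduce the energy to at most $4e^*$. One further block of length $\log T$ reduces it to $(1+o(1))e^*$. All these blocks fit in the range, since $\gamma\log T\to0$.

By (5), there is therefore a grid index $k_1$, at a time between $1$ and $O(\log T)$, such that
$$R(\theta_t)\le e_t\le3K\quad(t\ge t_{k_1}),\qquad\sum_{t>t_{k_1}}Q_t\le(2+o(1))K. \tag{11}$$

**Step 4: removing borderline coordinates.** For $k_1\le k\le m$, define the following functions of $(a,x)$:
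$$f_k=\max\Big\{x+S_{t_k},\ \max_{0\le j\le k}(S_{t_k}-S_{t_j})\Big\},\qquad M_k=\max_{k_1\le j\le k}f_j.$$
Each is a maximum of $T^{O(1)}$ affine functions, so all error terms $V_J$ below are negligible. Regular coordinates satisfy
$$f_k\le\tilde v_{t_k}\le f_k+\omega,\qquad f_{k+1}\le f_k+2\gamma\Delta. \tag{12}$$

Call $k_1$, $m$ and every $\lfloor\delta/\Delta\rfloor$-th index between them *checkpoints*. There are $O(T/\delta)$ of them. A regular coordinate outside $\Gamma_{t^*}$ with $M_m>\frac14$ has $v>\frac18$ at some checkpoint. By (11) and Lemma 6(c),
$$\#\{M_m>\tfrac14\}=O(KT/\delta),\qquad\mu(M_m>\tfrac14)=o(1). \tag{13}$$

Apply Lemma 7 with $f=M_k$ at each checkpoint $k$. Up to a negligible term, at most $O(\omega KT^2/\delta^2)$ coordinates have $1-4\omega<M_k\le1+4\omega$ at some checkpoint. Add them to $X$, so that they no longer count as regular. Then $|X|\le K/T$.

Put $\ell=1+4\omega$. Regular coordinates now have the following property.

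> **(R4)** If $M_k\le\ell$ at a checkpoint $k$, the coordinate has not crossed by step $t_k$. If $k=m$, it has not crossed by step $N'$.

Indeed, $M_k\le1-4\omega$ in this case. By (12) and (R1), $\tilde v_t\le1-2\omega<1-h_t$ from step $t_{k_1}$ to the step in question. Earlier crossings were excluded in Step 2.

**Step 5: almost every crossing dissipates about two units.** For $k_1<k\le m$, let $P_k=\{M_{k-1}\le\ell\}$. Say that a coordinate in $P_k$

- *departs at $k$* if $\ell<f_k\le\ell+2\gamma\Delta$;
- *waits at $k$* if $\frac14<f_k\le\frac12$.

By (R4) and (12), every regular coordinate of $\Gamma_{N'}$ departs at some $k$.

A regular coordinate waiting at $k$ still has $M\le\ell$ at the first checkpoint from $k$ on. It has therefore not crossed, and $\frac14<v_{t_k}\le\frac12+\omega$. By (11), at most $12K$ regular coordinates wait at any given $k$.

Let $H$ be the whole space, or a half-space with $\mu(H)\ge\frac12$. By (13), Lemma 7 applies to $P_k\cap H$ and $f_k$, and gives
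$$\#\{\text{in }H,\text{ departing at }k\}\le128\gamma\Delta\,\#\{\text{in }H,\text{ waiting at }k\}+\text{negligible}. \tag{14}$$
We divide the departures into three kinds.

*Late departures.* Take $H$ to be the whole space and sum (14) over $k>m-1/\Delta$. There are $O(\gamma K)=o(K)$ such departures.

*Stalled departures.* For $k\le m-1/\Delta$ and $j\in\{1,2,4,\dots,1/\Delta\}$, let
$$H_{k,j}=\big\{S_{t_{k+j}}-S_{t_k}\le-\delta(\tau_{t_{k+j}}-\tau_{t_k})\big\}.$$
This set contains $\{\langle a,U_{t_{k+j}}-U_{t_k}\rangle\le0\}$, so its measure is at least $\frac12$. Call a departure at $k$ *stalled* if the coordinate lies in some $H_{k,j}$.

Consider a regular coordinate in $H_{k,j}$ that waits at $k$. Let $u$ be the duration of the window $(t_k,t_{k+j}]$. By (10), the coordinate does not cross in this window. It either falls by at least $\delta u$, or reaches $0$ from above $\frac14$. In both cases it dissipates at least $\delta^2u\ge\delta^2j\Delta/2$ in the window.

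For fixed $j$, each step belongs to at most $j$ windows. By (11), the number of such waiting coordinates, summed over $k$, is at most $6K/(\delta^2\Delta)$. Now sum (14) over $k$ and over the $O(\log T)$ values of $j$. The number of stalled departures is at most
$$O(\log T)\cdot\gamma\Delta\Big(\frac{K}{\delta^2\Delta}+\frac{T|X|}{\Delta}\Big)+o(K)=o(K).$$

*Remaining departures.* Let a regular coordinate depart at $k$, neither late nor stalled. By (R4), it had not crossed at the last checkpoint before $k$. By (3) and (10), it has stayed below $1+3\delta$ since then. In particular it has not reached $2$, so
$$1+4\omega<f_k\le v_{t_k}\le1+3\delta.$$

Let $t\ge t_k$ satisfy $u:=\tau_t-\tau_{t_k}\le\frac12-2\delta$. Choose the least dyadic $j$ with $t_{k+j}\ge t$. Its window has duration at most $3u+2\Delta$. Since the coordinate is outside $H_{k,j}$, inequality (10) gives
$$-4\delta u-3\omega\le S_t-S_{t_k}\le\gamma u+2\omega.$$
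Hence $v_{t_k}+S_t-S_{t_k}+2u$ lies in $(1+\omega,2)$. Since $h_t<\omega$, induction in (3) shows that this expression equals $v_t$ and that $\sigma_t=-1$ throughout.

At the last such step, $u=\frac12-2\delta-o(1)$. By (4), the coordinate has dissipated at least
$$\frac{((2-4\delta)u-3\omega)^2}{u}\ge2-17\delta.$$

Combining the three kinds with (11),
$$|\Gamma_{N'}|\le\frac{(2+o(1))K}{2-17\delta}+o(K)\le(1+10\delta)K.$$
Thus $t^*=N$. Since $\delta$ is arbitrary, $|\Gamma_N|\le(1+o(1))K$.

**Step 6: the final loss.** Put $\rho=T^{-1/6}$ and fix a step $t$. By (4), at most $Y_t=2Q_t/(h_t\rho^2)$ coordinates move by $\rho h_t$ or more. Every other coordinate with $0<v_{t,i}<2$ has $\big||c_{t,i}|-1\big|\le\rho$. Also, at most $2K+Y_t$ coordinates have $c_{t,i}>1+\rho$, since each of them either has crossed or moves by at least $\rho h_t$.

For the Gaussian variable $c=\langle a,g_t\rangle$, we have
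$$\mu\big(\big||c|-1\big|\le\rho\big)\le C\rho\log d\cdot\mu(c>1+\rho)+2/d.$$
If $\|g_t\|\le1/(2\sqrt{\log d})$, this is a tail bound. Otherwise it follows from $\varphi(y)/\bar\Phi(y)\le y+1$ for $y\ge0$, together with $\rho\log d\to0$.

The value $R(\theta_t)$ is at most the number of coordinates with $0<v_{t,i}<2$. So Lemma 6(c) gives
$$R(\theta_t)\le C\Big(\frac{Q_t}{h_t\rho^2}+\rho K\log d\Big).$$

By (5), $\lambda_te_t\le\lambda_{t-1}e_{t-1}+(\Lambda/N)R(\theta_{t-1})$. By (7), $Nh_t\ge\sqrt{T/2}$ when $\tau_t\ge1$. Summing from step $t_{k_1}+1$ and using (11),
$$e_N\le CK\Big(\sqrt{\frac{\log T}{T}}+\frac1{\rho^2\sqrt T}+\rho\log d\Big)\le CKT^{-1/6}\log d.$$
Thus $L(\theta_N)\le\Lambda e_N\le C\|b\|^2T^{-1/6}\log^2d$.

The vector $\hat s-\theta_N$ has entries in $[-1,1]$ and $\ell_1$ norm at most $e_N$. It is therefore a convex combination of vectors in $\{0,\pm1\}^d$ with at most $\lceil e_N\rceil$ nonzero entries. Lemma 6(b) gives $\|A(\hat s-\theta_N)\|\le C(e_N+n)\sqrt{\log d}$. Since $\log d\le T^{1/30}$, for large $d$ we conclude that
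$$L(\hat s)\le CT^{-1/10}\|b\|^2\le T^{-1/12}L(s_0).\qquad∎$$

### B.3 Proof of Theorem 3

The coordinates changed by (1) are those in the half-space $E_u=\{\langle a,u\rangle>1-x\}$. Let $G$ be the distribution function of $|w_i|$. It is concave on $[0,\infty)$, with a finite slope $\kappa\ge1$ at zero.

For $y=\|u\|$ and a standard Gaussian $Z$, put
$$p(y)=\mathbb E\,G(yZ_+),\qquad\nu(y)=\mathbb E\,[Z\,G(yZ_+)].$$
Then $\mu(E_u)=p(y)$ and $\int_{E_u}a\,d\mu=\nu(y)u/y$. Both functions are comparable to $\min(y,1)$. As $y\to0$,
$$p(y)\sim\frac{\kappa y}{\sqrt{2\pi}},\qquad\nu(y)\sim\frac{\kappa y}{2}.$$

By Lemma 6(d), uniformly in $u$, the residual of $s$ is
$$b-2d\,\nu(y)\,u/y+o\big(d\nu(y)+\|b\|\big). \tag{15}$$
If its norm is at most $\varepsilon\|b\|$, then $|2d\nu(y)-\|b\||\le(\varepsilon+o(1))\|b\|$. This forces $y=O(\|b\|/d)=o(1)$. Lemma 6(c) now gives
$$\#E_u=(1+o(1))\,d\,p(y)=(1+o(1))\frac{2d\nu(y)}{\sqrt{2\pi}},$$
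which proves the first claim.

One BinaryConnect step of size $1/(\kappa d)$ has $u=b/(\kappa d)$. By (15), its residual is $o(\|b\|)$. ∎

### B.4 Proof of Corollary 4

Let $S$ be the set changed by $\hat s$. We have $|S|\le(1+o(1))K$, and (6) holds with $\varepsilon=o(1)$. Hence all but $o(K)$ members of $S$ satisfy $\langle a_i,\hat b\rangle\ge z/2$.

For the lazy output, Section B.3 gives $\|u\|=O(\|b\|/d)$. By Cauchy–Schwarz,
$$d\mu\big(E_u\cap\{\langle a,\hat b\rangle\ge z/2\}\big)\le d\kappa\|u\|\,\bar\Phi(z/2)^{1/2}\le C\|b\|(n/d)^{1/16}=o(K).$$
Lemma 6(c) transfers this bound to the sample. ∎

### B.5 Proof of Proposition 5

After normalizing to $w>0$, we have $a_i=\pm1$ and $r_t$ is a scalar. We show by induction that $v_t\le x$ and $|r_t|\le\lambda_t$, starting from $v_0=x$ and $r_0=0$.

Since $\eta|r_{t-1}|\le\eta d<\min_iw_i$, we have $\sigma_t=\mathbf 1$. Since $|r_{t-1}|\le\lambda_t$, equation (3) gives
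$$-\eta(\lambda_t-a_ir_{t-1})\le v_{t,i}-v_{t-1,i}\le0.$$
Therefore $v_t\le x$, and
$$-\eta d(\lambda_t+r_{t-1})\le r_t-r_{t-1}\le\eta d(\lambda_t-r_{t-1}).$$
As $\eta d\le1$, this gives $|r_t|\le\lambda_t$. So $v_t\le x<\mathbf 1$ at every step, and no sign changes. ∎
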